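# Matrix Multiplication via Digital Over-the-Air Computation: The Optimal Error Exponent and a Strict Gain over Analog

Claude

*Autonomous unpublished manuscript*

**Abstract.** Digital over-the-air computation is intended to reach functions that analog nomographic schemes handle poorly, and its multi-antenna version, VecComp, targets vector and matrix functions. We determine the fundamental limit for the product of two matrices held by different nodes. For invertible $n\times n$ matrices, $M$ real streams and power $P$, the smallest worst-case mean squared error over all modulations and block lengths is $P^{-M/D+o(1)}$, with $D=(3n^2-1)/2$. Thus, a product costs one and a half matrices. The cut-set bound allows one, and separate transmission needs two. A one-shot digital modulation is optimal. In contrast, continuous encoders have an error floor unless they use about $7n^2/4$ streams, or $2n^2-n$ streams for unitary inputs. These results are cases of exact formulas that hold for every closed matrix group. For unitary inputs, we also show that randomized codes and an average error criterion can lower $D$ by at most $(n-1)/2$.

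## I. Introduction

Over-the-air computation (OAC) uses the superposition of signals on a multiple-access channel (MAC) to evaluate a function without decoding its arguments [2]. The channel adds, so OAC is naturally suited to nomographic functions, that is, functions of sums of locally preprocessed inputs [3].

Digital OAC aims further. ChannelComp chooses constellations whose sums identify the value of an arbitrary finite function [5]. VecComp, by Razavikia, da Silva and Fischione [1], carries this idea to multiple antennas, with matrix computation as a stated goal. However, feasibility does not tell us how many antennas or how much power a function needs. Nor does it tell us whether a digital constellation can outperform a well-coded nomographic representation.

We answer both questions for matrix multiplication. The channel operation is commutative and the desired operation is not, and we find the exact price of this mismatch.

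### A. Literature Review

Lattice codes compute nomographic functions reliably [4], and functions on finite alphabets can be computed by embedding them in abelian groups [8]. These are achievability results for a chosen representation. Recent exact limits for vector computation concern linear functions [11], [12].

For nonlinear functions, Karamchandani, Niesen and Diggavi [7] showed that separation is essentially optimal for most two-user target functions, using arguments that go beyond the cut-set bound. Razavikia [6] proved that continuous encoders for the variance and related functions must preserve two additive statistics. Neither work treats matrix products.

The closest works on matrix products are by Malak [9] and by Ordentlich and Polyanskiy [10]. The first combines nonlinear preprocessing with Körner–Marton coding for correlated finite-field sources. The second determines limits for quantizing real factors separately. To our knowledge, the optimal exponent over an adding channel was unknown.

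There are two obstacles to a converse:

- **Arbitrary encoders:** A digital encoder may mix the digits of many inputs, so arguments based on derivatives or dimension do not apply.
- **Loose cut-set bounds:** Each factor and the product have $n^2$ entries, so no cut distinguishes multiplication from addition.

### B. Our Contributions

- **Optimal exponent:** We determine the exponent of the worst-case mean squared error (MSE) for multiplication in any closed matrix group (Theorem 1).
- **An optimal modulation:** The nodes send the high-order halves of their digits separately and add the low-order halves over the air.
- **A strict digital gain:** We determine how many streams continuous encoders need (Theorem 2). For unitary matrices, the ratio to the digital requirement tends to $4/3$.
- **Average error:** For compact groups, we give a converse that covers random inputs and randomized codes (Theorem 3).

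Several ingredients are borrowed. The near-commutativity of matrices close to the identity is classical and underlies the Solovay–Kitaev algorithm [23]. Our converse exchanges sums for differences, as is standard for additive energy [14]. The resulting configuration is the Thomsen condition of web geometry [13], and its use resembles the symmetry argument in [15]. To handle noise, we use dependent random choice [16] and the elliptical potential argument [17]. Proposition 2 adapts the measuring argument of Chermak and Delgado [19], and Theorem 3 uses the mixing principle of Gowers [18].

### C. Document Organization

Section II gives the model. Section III presents the modulation and the main theorem. Section IV treats analog encoders and average error, Section V gives special cases, and Section VI concludes. The longer proofs are in the Appendix.

### D. Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $[A,B]=AB-BA$, and $[T]=\{1,\dots,T\}$. Entropies are in nats. The positive constants $c$ and $C$ may change from line to line. They depend only on the group, the input sets and the number of streams. A constant $C_m$ may also depend on $m$. No constant depends on the code, its length, its power or its accuracy.

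## II. System Model and Problem Formulation

### A. System Model

Two nodes transmit to a computation point (CP). As in the modulation design of [1], we assume that the channel matrices have been compensated. At time $t$, the CP receives

$$y[t]=x_1[t]+x_2[t]+z[t]\in\mathbb R^M,\qquad z[t]\sim\mathcal N(0,I_M), \tag{1}$$

with independent noise across time. We call $M$ the number of real streams. A MIMO MAC with $N_r$ receive antennas and fixed, known channel matrices of rank $N_r$ is equivalent to (1) with $M=2N_r$, up to a constant factor in power.

Let $G$ be a closed subgroup of $\mathrm{GL}_n(\mathbb R)$ of dimension $d\ge1$. Complex matrices are regarded as real matrices of twice the size. Let $\mathfrak g$ be the Lie algebra of $G$, and let $\mathbb B$ be the closed unit ball of $\mathfrak g$.

Node $k$ holds a matrix $S_k\in\mathcal S_k$, where $\mathcal S_k\subset G$ is compact and has nonempty interior in $G$. The CP wants

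$$f(S_1,S_2)=S_1S_2 .$$

Node 1 can invert its input locally, so this also covers the solution $S_1^{-1}S_2$ of a square matrix equation.

### B. Problem Formulation

A code of length $T$ computes $T$ products in $T$ channel uses. It consists of deterministic encoders $\mathscr E_k:\mathcal S_k^T\to\mathbb R^{MT}$, with $\|\mathscr E_k(\cdot)\|^2\le TP$, and a decoder that outputs $\hat F=(\hat F_1,\dots,\hat F_T)$. All maps are measurable and otherwise arbitrary. Define

$$\mathrm{MSE}^\star(P)=\inf_{T,\ \text{codes}}\ \sup_{\text{inputs}}\ \frac1T\sum_{t=1}^T\mathbb E\,\|\hat F_t-S_{1,t}S_{2,t}\|^2 . \tag{2}$$

The supremum reflects the requirement in [1], [5] that a modulation work for every input.

If $\mathrm{MSE}^\star(P)=P^{-M/D+o(1)}$, we call $D$ the *cost* of the function. Conveying $D$ real numbers over a point-to-point channel gives this same exponent. The error reaches the noise level $P^{-1+o(1)}$, or better, exactly when $M\ge D$. The cut-set bound gives $D\ge d$, and separate transmission gives $D\le2d$.

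## III. Digital Computation of Matrix Products

### A. Adding the Low-Order Digits

Suppose that the target accuracy is $\delta$. Each node quantizes its matrix to $R_k$ at the coarser accuracy $\sqrt\delta$. The nodes then write their residuals on the sides that face each other:

$$S_1=R_1e^{A},\qquad S_2=e^{B}R_2,\qquad \|A\|,\|B\|=O(\sqrt\delta).$$

Products of two residuals are $O(\delta)$. Hence,

$$S_1S_2=R_1e^{A+B}R_2+O(\delta). \tag{3}$$

The CP needs only $R_1$, $R_2$ and $A+B$, and the channel computes the last sum. Each of the three quantities takes $O(\delta^{-d/2})$ values, so the cost is at most $3d/2$.

### B. The Obstruction in the Exact Setup

The idea of the converse is clearest for finite alphabets without noise, which is the exact setup of [1].

**Proposition 1.** *Let $G$ be a finite group whose largest abelian subgroup has order $a$. If $\mathscr E_1(X)+\mathscr E_2(Y)$ determines $XY$ for all $X,Y\in G^T$, then the received constellation has at least $(|G|^2/a)^T$ points.*

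*Proof.* Let $N$ be the number of points, and let $E$ be the number of solutions of

$$\mathscr E_1(X)+\mathscr E_2(Y')=\mathscr E_1(X')+\mathscr E_2(Y).$$

By the Cauchy–Schwarz inequality, $E\ge|G|^{4T}/N$.

The equation also says that $(X,Y)$ and $(X',Y')$ lie in the same fiber of the *difference* map $\mathscr E_1(X)-\mathscr E_2(Y)$. Thus, any two pairs in such a fiber satisfy $XY'=X'Y$. Fix one pair $(X_0,Y_0)$ in the fiber. Every other pair has $Y=X_0^{-1}XY_0$. Substitution shows that the elements $XX_0^{-1}$ are distinct and commute with one another. In each coordinate they lie in an abelian subgroup, so the fiber has at most $a^T$ elements. Therefore, $E\le|G|^{2T}a^T$. ∎

### C. How Well Can the Product Be Computed?

For real inputs, the relevant sets commute only up to $\delta$. Their size is governed by

$$\beta=\max\{\dim U+\dim V:\ U,V\subset\mathfrak g\text{ subspaces},\ [U,V]=0\}. \tag{4}$$

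Taking $U=0$ and $V=\mathfrak g$ shows that $d\le\beta\le2d$.

**Theorem 1.** *For every $G$, $\mathcal S_1$, $\mathcal S_2$ and $M$ as in Section II,*

$$\lim_{P\to\infty}\frac{-\ln\mathrm{MSE}^\star(P)}{\ln P}=\frac MD,\qquad D=2d-\frac\beta2 . \tag{5}$$

*The exponent is attained with $T=1$ and pulse-amplitude modulation (PAM).*

*Proof.* See Appendices A and B. ∎

The converse applies to every VecComp design, whether the outputs are encoded separately or jointly. It also shows that coding across many products cannot improve the exponent.

**Proposition 2.** *Suppose that $\mathfrak g$ is reductive, that is, the direct sum of its center and simple ideals. If the center has dimension $z$, then*

$$\beta=d+z,\qquad D=\frac{3d-z}{2}. \tag{6}$$

*Proof.* Let $\mathcal C(U)$ be the centralizer of a subspace $U$. Then $\beta$ is the maximum of $\mu(U)=\dim U+\dim\mathcal C(U)$. We have $\mathcal C(U+U')=\mathcal C(U)\cap\mathcal C(U')$ and $\mathcal C(U\cap U')\supset\mathcal C(U)+\mathcal C(U')$. Hence,

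$$\mu(U+U')+\mu(U\cap U')\ge\mu(U)+\mu(U').$$

A sum of maximizers is therefore a maximizer, so there is a unique largest one. It is invariant under all automorphisms of $\mathfrak g$ and is thus an ideal. It contains the center, because adding the center does not change the centralizer. Consequently, it is the sum of the center and some simple ideals. Its centralizer is the sum of the center and the remaining simple ideals, which gives $\mu=d+z$. ∎

**Remark 1.** The number $2d-\beta$ is the noncommutative rank [22] of the space spanned by the structure-constant matrices of $\mathfrak g$. The cost exceeds the cut-set bound by exactly half of this rank.

## IV. Analog Encoders and Average Error

### A. Analog Setup

We call a code with $T=1$ *analog* if its encoders are continuous. They may be nonlinear and may depend on $P$, and the decoder is unrestricted. Let

$$\alpha=\max\{\dim U:\ U\subset\mathfrak g\text{ a subspace},\ [U,U]=0\}.$$

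**Theorem 2.**

1. *If $M<2d-\alpha$, there is $c_0>0$ with the following property. Every analog code has two input pairs that give the same noiseless received signal and whose products differ by at least $c_0$. Its worst-case MSE is therefore at least $c_0^2/4$ at every power.*
2. *If $M\ge2d-\alpha$ and the input sets lie in a small enough neighborhood of the identity, smooth encoders achieve an MSE of $O(1/P)$.*

*Proof.* See Appendix D. ∎

In particular, a nomographic representation of the product with continuous preprocessing needs at least $2d-\alpha$ sums. The digital cost is strictly smaller exactly when $\beta>2\alpha$.

**Remark 2.** This gain differs from the familiar advantage of digital transmission under bandwidth mismatch. For an abelian group, both thresholds equal $d$. For a nonabelian group, the representation (3) changes with the accuracy, and it can be cheaper than every continuous nomographic representation.

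### B. Average-Error Setup

Proposition 1 uses correct decoding on specially related input pairs. A code judged by its average error could fail on those pairs. The next theorem limits what it can gain.

**Theorem 3.** *Let $G$ be compact and connected, with a maximal torus of dimension $\rho$. Let all inputs be independent and Haar distributed on $G$. Every code, of any length and with any private or shared randomness, has an average MSE per product of at least*

$$c\,(1+P)^{-M/D'},\qquad D'=\frac{3d-\rho}{2}. \tag{7}$$

*Proof.* See Appendix E. ∎

## V. Application Context

### A. Special Case I: Invertible, Unitary and Rotation Matrices

The Lie algebras of $\mathrm{GL}_n(\mathbb R)$ and $\mathrm U(n)$ are reductive, with $d=n^2$ and $z=1$. For $\mathrm{SO}(n)$ with $n\ge3$, we have $d=n(n-1)/2$ and $z=0$.

By Schur's theorem [21], the largest commuting space of $n\times n$ matrices has dimension $\lfloor n^2/4\rfloor+1$. For a compact group, $\alpha=\rho$. Theorems 1 and 2 therefore give the following costs.

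| Inputs | Cut-set bound | Digital optimum | Analog threshold | Separate transmission |
|---|---|---|---|---|
| Real invertible | $n^2$ | $(3n^2-1)/2$ | $2n^2-\lfloor n^2/4\rfloor-1$ | $2n^2$ |
| Unitary | $n^2$ | $(3n^2-1)/2$ | $2n^2-n$ | $2n^2$ |
| Rotation, $n\ge3$ | $d$ | $3d/2$ | $2d-\lfloor n/2\rfloor$ | $2d$ |

For $n\ge2$, the digital cost is strictly below the analog threshold in every applicable row. For example, noise-level accuracy for $8\times8$ unitary matrices requires 48 receive antennas with digital modulation and at least 60 with analog encoders.

For Haar unitary inputs, Theorems 1 and 3 place the average-error cost between $(3n^2-n)/2$ and $(3n^2-1)/2$.

### B. Special Case II: Convolution

Let the nodes hold real signals on a finite group $H$, each from a compact set of signals that are invertible under convolution. Such signals form a closed matrix group through the regular representation. Its Lie algebra is the group algebra of $H$, which is reductive. The dimension of the center is the number $h$ of conjugacy classes. If the input sets have nonempty interior, (6) gives

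$$D=\frac{3|H|-h}{2}.$$

Cyclic convolution meets the cut-set bound. Convolution over a nonabelian group never does.

## VI. Conclusion

We determined the optimal worst-case error exponent for multiplying two matrices over the air. For invertible or unitary inputs, a product costs essentially one and a half matrices. A one-shot digital modulation attains this limit, and continuous encoders do not.

The results assume two nodes, a compensated channel and invertible inputs. For average error, our converse covers compact connected groups and leaves a gap of $(\rho-z)/2$ in the cost. Closing this gap and determining the cost for three or more factors remain open.

## Appendix

Throughout, $\delta>0$ is sufficiently small. We use Gibbs' inequality in the following form. For a discrete variable $A$ and positive weights $w$,

$$H(A)\le\ln\sum_a w(a)-\mathbb E\ln w(A). \tag{8}$$

### A. Proof of Theorem 1: Achievability

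Take subspaces $U,V$ that attain (4). Replacing them by $U\cap V$ and $U+V$ preserves both commutation and the sum of the dimensions. We may thus assume that $U\subset V$. Define

$$\mathcal A=\{u+v:\ u\in U,\ \|u\|\le r_0,\ v\in V\cap U^\perp,\ \|v\|\le\sqrt\delta\},$$

where $r_0$ is a constant such that $\exp$ is a diffeomorphism on a neighborhood of $3r_0\mathbb B$. Since $U$ commutes with $V$, any $A=u+v$ and $B=u'+v'$ in $2\mathcal A$ satisfy

$$e^Ae^B=e^{u+u'}e^ve^{v'}=e^{A+B}+O(\delta). \tag{9}$$

*Quantization.* The set $\mathcal P=\exp(\mathcal A+\delta\mathbb B)$ equals its inverse. Its left and right Haar measures are at least

$$c\,\delta^{(\dim V-\dim U)/2+d-\dim V}=c\,\delta^{d-\beta/2}.$$

Choose a maximal set $\mathcal R_1\subset\mathcal S_1$ whose translates $R\mathcal P$ are disjoint. These translates lie in a fixed compact set, so $|\mathcal R_1|\le C\delta^{-(d-\beta/2)}$.

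By maximality, every $S_1\in\mathcal S_1$ lies in $R_1\mathcal P\mathcal P$ for some $R_1\in\mathcal R_1$. By (9), $S_1=R_1e^A+O(\delta)$ with $A\in2\mathcal A$. Right translates likewise give $S_2=e^BR_2+O(\delta)$, with $B\in2\mathcal A$ and $R_2$ in a set that obeys the same size bound. Another application of (9) gives (3).

*Packing.* Choose an orthonormal basis of $V$ that extends one of $U$. The nodes round the coordinates of $A/\delta$ and $B/\delta$ and add fixed offsets, obtaining nonnegative integer vectors $a$ and $b$. Node 1 forms $(\text{index of }R_1,0,a)$, and node 2 forms $(0,\text{index of }R_2,b)$.

The sum of these vectors determines $S_1S_2$ up to $O(\delta)$. It lies in an integer box with

$$W\le C\,\delta^{-2(d-\beta/2)}\,\delta^{-\dim U}\,\delta^{-(\dim V-\dim U)/2}=C\delta^{-D}$$

points. Mixed-radix numbering of this box is linear and injective. Hence, the nodes obtain integers $u_1,u_2\in[0,W)$ whose sum determines the required vector.

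*Transmission.* Each node writes its integer with $M$ digits in base $\lceil W^{1/M}\rceil$. It sends one digit per stream by PAM with spacing $\gamma=4\sqrt{\ln(1/\delta)}$. By rounding, the CP recovers all digit sums, and thus $u_1+u_2$, except with probability at most $Me^{-\gamma^2/8}=M\delta^2$.

The CP outputs the estimate (3), or zero if the decoded integer is invalid. Its output is bounded, so the worst-case MSE is at most $C\delta^2$. The power is at most $C\delta^{-2D/M}\ln(1/\delta)$. This gives the exponent $M/D$. ∎

### B. Proof of Theorem 1: Converse

Consider a code and a number $\delta$. Write $X$ and $Y$ for the two input sequences. Round the encoder outputs coordinatewise to $Q_1(X),Q_2(Y)\in\mathbb Z^{MT}$, and put

$$Z=Q_1(X)+Q_2(Y).$$

Define the *label* $\ell(X,Y)$ by rounding every entry of $(n/\delta)X_tY_t$, for $t\in[T]$. If two input pairs have the same label, their products differ by at most $\delta$ at every time.

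**Lemma 1.** *The variable $Z$ takes at most $N_Z=(C(1+P))^{MT/2}$ values. Under any input distribution for which the average MSE per product is at most $\delta^2$, we have $H(\ell\mid Z)\le CT$.*

*Proof.* The unit cubes centered at the values of $Z$ lie in a ball of radius $C\sqrt{T(1+P)}$ in $\mathbb R^{MT}$. Its volume gives the first claim.

The noiseless received vector is within $\sqrt{MT}$ of $Z$. Comparing the output law with $\mathcal N(Z,I)$ gives $I(\ell;y\mid Z)\le MT/2$. Moreover, $\mathbb E\|\ell-n\hat F/\delta\|^2\le3n^2T$. The weights $\exp(-\|\ell-n\hat F/\delta\|^2)$ sum to at most $3^{n^2T}$ over all integer vectors. Thus, (8) gives $H(\ell\mid y)\le CT$. Finally, $H(\ell\mid Z)\le I(\ell;y\mid Z)+H(\ell\mid y)$. ∎

We next localize the inputs. Choose interior points $S_k^0\in\mathcal S_k$, and use only inputs $S_1^0X$ and $YS_2^0$ with $X,Y$ in a small neighborhood $\mathcal O$ of the identity in $G$. The CP can remove the two fixed factors, which changes errors by at most a constant factor. We may therefore assume that both input sets are $\mathcal O$.

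We choose $\mathcal O$ so that $\|X-I\|\le1/10$ and $\log(X'X^{-1})\in\mathfrak g$ for all $X,X'\in\mathcal O$. Then $\|X'X^{-1}-I\|\le1/4$, these logarithms lie in $\mathbb B$, and

$$\|X-X'\|\le3\,\|\log(XX_0^{-1})-\log(X'X_0^{-1})\|\qquad(X,X',X_0\in\mathcal O). \tag{10}$$

Call $(X,Y),(X',Y')\in\mathcal O^2$ *$\epsilon$-adjacent* if $\|XY'-X'Y\|\le\epsilon$.

**Lemma 2.** *Let $v_i=(X_i,Y_i)\in\mathcal O^2$.*

1. *If $v_0$ and $v_1$ are $\epsilon$-adjacent to $v_2$, then $\|Y_1-Y_0\|\le2\|X_1-X_0\|+3\epsilon$.*
2. *If both are also $\epsilon$-adjacent to $v_3$, then $A=\log(X_1X_0^{-1})$ and $B=\log(X_3X_2^{-1})$ satisfy $\|[A,B]\|\le C\epsilon$.*

*Proof.* The matrices $X_2(Y_1-Y_0)$ and $(X_1-X_0)Y_2$ differ by at most $2\epsilon$. The spectral norms of $X_2^{-1}$ and $Y_2$ are at most $10/9$, which gives the first claim.

For $j=2,3$, both $X_0^{-1}X_jY_0$ and $X_1^{-1}X_jY_1$ equal $Y_j+O(\epsilon)$. With $g=X_1X_0^{-1}$, it follows that

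$$X_j^{-1}gX_j=Y_1Y_0^{-1}+O(\epsilon).$$

Comparing $j=2$ with $j=3$ gives $\|[g,h]\|\le C\epsilon$ for $h=X_3X_2^{-1}$. Also,

$$\|[(g-I)^i,(h-I)^j]\|\le ij\,4^{-(i+j-2)}\|[g,h]\|.$$

Summing the two logarithm series proves the second claim. ∎

**Lemma 3.** *Let $\mathcal K,\mathcal K'\subset R\mathbb B$ be origin-symmetric convex bodies, where $R\ge1$. Suppose that $\|[A,B]\|\le\epsilon$ for all $A\in\mathcal K$ and $B\in\mathcal K'$. Then*

$$\operatorname{vol}(\mathcal K)\operatorname{vol}(\mathcal K')\le CR^{2d}\epsilon^{2d-\beta}.$$

*If also $\mathcal K=\mathcal K'$, $R=1$ and $\epsilon\le1$, then $C\epsilon^{-\alpha/2}$ balls of radius $\sqrt\epsilon$ cover $\mathcal K$.*

*Proof.* By John's theorem [24], each body contains a centered ellipsoid whose dilate by $\sqrt d$ contains the body. Let the semiaxes of these ellipsoids be $a_1\ge\dots\ge a_d$ and $b_1\ge\dots\ge b_d$.

If $i+j=\beta+1$, no two subspaces of dimensions $i$ and $j$ commute. The Grassmannians are compact, so any two such subspaces contain unit vectors $u,v$ with $\|[u,v]\|\ge c$. Apply this to the spans of the $i$ and $j$ longest axes. Since $a_iu\in\mathcal K$ and $b_jv\in\mathcal K'$, we get $a_ib_j\le\epsilon/c$.

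Multiply these inequalities over the $2d-\beta$ indices $i=\beta+1-d,\dots,d$, and bound the remaining axes by $R$. This proves the volume bound.

If $\mathcal K=\mathcal K'$ and $\alpha<d$, the same argument with one subspace of dimension $\alpha+1$ gives $a_{\alpha+1}\le C\sqrt\epsilon$. The covering bound follows, and it is immediate when $\alpha=d$. ∎

The next lemma extends the volume bound to sequences for which only a small fraction of the pairs nearly commute.

**Lemma 4.** *For $t\in[T]$, let $\Gamma_t,\Gamma'_t\subset\mathbb B$ be $\delta$-separated. Let $\mathcal U\subset\prod_t\Gamma_t$ and $\mathcal V\subset\prod_t\Gamma'_t$ each have at most $N$ elements. Suppose that at least $\kappa N^2>0$ pairs $(A,B)\in\mathcal U\times\mathcal V$ satisfy $\max_t\|[A_t,B_t]\|\le C\delta$. Then, for every integer $m\ge1$,*

$$2\ln N\le T\Big[\Big(\beta+\frac{2d^2}{m}\Big)\ln\frac1\delta+C_m\Big]+(m+1)\ln\frac2\kappa .$$

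*Proof.* See Appendix C. ∎

Now suppose that the code has a worst-case MSE of at most $\delta^2$. Choose a $4\delta$-separated set $\Gamma\subset\mathcal O$ with $|\Gamma|\ge c\delta^{-d}$, and restrict both input sequences to $\Gamma^T$.

*Step 1: Each rounded sum has few labels.* Fix a value of $Z$. Choose one input pair for each label that occurs with this value, and draw one of these pairs uniformly. The worst-case guarantee holds for this distribution. By Lemma 1, the number of labels is at most $\Lambda=e^{CT}$.

*Step 2: Some difference fiber is large and dense.* Let $E$ be the number of solutions of

$$Q_1(X)+Q_2(Y')=Q_1(X')+Q_2(Y). \tag{11}$$

The Cauchy–Schwarz inequality gives $E\ge|\Gamma|^{4T}/N_Z$. Applied to each value of $Z$, it also shows that at least $E/\Lambda$ solutions have $\ell(X,Y')=\ell(X',Y)$.

Let $\mathcal F_w=\{(X,Y):Q_1(X)-Q_2(Y)=w\}$. Then

$$\sum_w|\mathcal F_w|=|\Gamma|^{2T},\qquad \sum_w|\mathcal F_w|^2=E.$$

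Join two elements of $\mathcal F_w$ if they are $\delta$-adjacent at every time. Let $e_w$ count the ordered joined pairs, including loops. Every solution of (11) with equal labels is such a pair. Therefore,

$$\sum_we_w\ \ge\ \frac E\Lambda\ =\ \sum_w\Big(\frac{|\mathcal F_w|^2}{2\Lambda}+\frac{|\mathcal F_w|\,E}{2\Lambda|\Gamma|^{2T}}\Big).$$

For some nonempty fiber, $e_w$ is at least the corresponding summand. Let $N$ be its size. Since $e_w\le N^2$, we obtain

$$e_w\ge\frac{N^2}{2\Lambda},\qquad N\ge\frac{|\Gamma|^{2T}}{2\Lambda N_Z}. \tag{12}$$

*Step 3: The fiber yields many commuting pairs.* Put $\kappa=(2\Lambda)^{-4}$. Two applications of the Cauchy–Schwarz inequality give at least $\kappa N^4$ quadruples $(v_0,v_1,v_2,v_3)$ in this fiber such that $v_0$ and $v_1$ are both joined to $v_2$ and $v_3$. Fix $v_0$ and $v_2$ for which at least $\kappa N^2$ choices of $(v_1,v_3)$ remain. Write $v_i=(X_i,Y_i)$, and set

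$$A_t=\log(X_{1,t}X_{0,t}^{-1}),\qquad B_t=\log(X_{3,t}X_{2,t}^{-1}).$$

By (10), each $A_t$ and each $B_t$ ranges over a $\delta$-separated set. By the first part of Lemma 2 and the separation of $\Gamma$, a neighbor of $v_2$ is determined by its $X$-component. The same holds for a neighbor of $v_0$. Thus, the maps $v_1\mapsto A$ and $v_3\mapsto B$ are injective.

By the second part of Lemma 2, the remaining choices satisfy $\max_t\|[A_t,B_t]\|\le C\delta$. Since $\ln(2/\kappa)\le CT$, Lemma 4 gives

$$\ln N\le T\Big[\Big(\frac\beta2+\frac{d^2}m\Big)\ln\frac1\delta+C_m\Big].$$

Combining this with (12) and Lemma 1, and dividing by $T$, we get

$$\frac M2\ln(1+P)\ge\Big(2d-\frac\beta2-\frac{d^2}m\Big)\ln\frac1\delta-C_m .$$

This bound is uniform in $T$. Letting $P\to\infty$ and then $m\to\infty$ proves the converse. ∎

### C. Proof of Lemma 4

Call $A$ and $B$ partners if they satisfy the commutator bound. At least $\kappa N/2$ elements of $\mathcal V$ have at least $\kappa N/2$ partners each. Draw $B$ uniformly from these elements. Given $B$, draw partners $A^1,\dots,A^m$ independently and uniformly.

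For $0\le j<m$, we have

$$H(A^{j+1}\mid A^{\le j})\ge H(A^{j+1}\mid B)\ge\ln\frac{\kappa N}2,\qquad I(B;A^{\le j})\le j\ln\frac2\kappa .$$

Since $H(B)\ge\ln(\kappa N/2)$, it follows that

$$H(A^{j+1}\mid A^{\le j})+H(B\mid A^{\le j})\ge2\ln N-(m+1)\ln\frac2\kappa . \tag{13}$$

*Choice of $j$.* Identify $\mathfrak g$ with $\mathbb R^d$ through an orthonormal basis, and define

$$\Sigma_{j,t}=\delta^2I+\sum_{i\le j}A^i_t(A^i_t)^{\mathsf T},\qquad g_{j,t}=\ln\big(1+(A_t^{j+1})^{\mathsf T}\Sigma_{j,t}^{-1}A_t^{j+1}\big).$$

The matrix determinant lemma gives $g_{j,t}=\ln\det\Sigma_{j+1,t}-\ln\det\Sigma_{j,t}$. The sum over $j<m$ telescopes to at most $d\ln(1+m/\delta^2)$. We can thus fix $j<m$ such that

$$\sum_t\mathbb E\,g_{j,t}\le\frac{Td}{m}\ln\Big(1+\frac m{\delta^2}\Big). \tag{14}$$

Write $\Sigma=\Sigma_{j,t}$, which is a function of $A^{\le j}$.

*Entropy of the next partner.* Use the weights $w(a)=(1+a^{\mathsf T}\Sigma^{-1}a)^{-d}$. Since $\Sigma\succeq\delta^2I$, they vary by a bounded factor on any ball of radius $\delta/2$. Hence,

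$$\sum_{a\in\Gamma_t}w(a)\le C\delta^{-d}\int_{\mathbb R^d}w(a)\,da\le C\delta^{-d}\sqrt{\det\Sigma}.$$

By (8),

$$H(A^{j+1}_t\mid A^{\le j})\le\mathbb E\ln\big(C\delta^{-d}\sqrt{\det\Sigma}\big)+d\,\mathbb E\,g_{j,t}. \tag{15}$$

*Entropy of $B$.* Given $A^{\le j}$, the vector $B_t$ lies in

$$\mathcal K_0=\{b\in\mathbb B:\ \|[A^i_t,b]\|\le C\delta\text{ for all }i\le j\}.$$

Put $\mathcal K'=\mathcal K_0+\delta\mathbb B$, and let

$$\mathcal K=\{a:a^{\mathsf T}\Sigma^{-1}a\le1\}=\Big\{\delta u+\sum_{i\le j}c_iA^i_t:\ \|u\|^2+\sum_ic_i^2\le1\Big\}.$$

Both bodies lie in $C_m\mathbb B$. By bilinearity, their commutators have norm at most $C_m\delta$. Since $\operatorname{vol}(\mathcal K)=c\sqrt{\det\Sigma}$, Lemma 3 gives $\operatorname{vol}(\mathcal K')\le C_m\delta^{2d-\beta}/\sqrt{\det\Sigma}$.

At most $C\delta^{-d}\operatorname{vol}(\mathcal K')$ points of $\Gamma'_t$ lie in $\mathcal K_0$. Therefore,

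$$H(B_t\mid A^{\le j})\le\mathbb E\ln\frac{C_m\delta^{d-\beta}}{\sqrt{\det\Sigma}}. \tag{16}$$

The determinants cancel when we add (15) and (16). Summing over $t$ and using subadditivity of entropy, (13) and (14) completes the proof. ∎

### D. Proof of Theorem 2

We use Gromov's Gaussian waist theorem [20]. Let $\gamma_k$ be the standard Gaussian measure on $\mathbb R^k$. For $1\le M\le k$, every continuous map $\mathbb R^k\to\mathbb R^M$ has a fiber whose $r$-neighborhood has $\gamma_k$-measure at least $\gamma_M(\{\|x\|\le r\})$, for all $r>0$.

The coordinatewise Gaussian distribution function is $1$-Lipschitz and carries $\gamma_k$ to Lebesgue measure on $(0,1)^k$. Consequently, every continuous map $(0,1)^k\to\mathbb R^M$ has a fiber whose $r$-neighborhood has volume at least $cr^M$ for all $r\le1$.

*Part 1.* Localize to $\mathcal O$ as in Appendix B. Suppose that any two input pairs with the same noiseless received signal have products within $\epsilon$, where $\epsilon>0$ is small.

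Parametrize a part of $\mathcal O^2$ by a bi-Lipschitz map from $(0,1)^{2d}$. Apply the waist theorem to $\mathscr E_1(X)-\mathscr E_2(Y)$, and call the resulting fiber $\mathcal F$. As in Proposition 1, any two elements of $\mathcal F$ are $\epsilon$-adjacent.

Fix $(X_0,Y_0)\in\mathcal F$. By Lemma 2 with $v_2=v_0$, the matrices $\log(XX_0^{-1})$, for $(X,Y)\in\mathcal F$, commute pairwise up to $C\epsilon$. The same holds for the closed convex hull of these matrices, their negatives and $\epsilon\mathbb B$.

By Lemma 3, these matrices are covered by $Cr^{-\alpha}$ balls of radius $r=\sqrt{C\epsilon}$. By (10) and the first part of Lemma 2, $\mathcal F$ is covered by $Cr^{-\alpha}$ balls of radius $Cr$. Thus,

$$cr^M\le Cr^{2d-\alpha}.$$

When $M<2d-\alpha$, this bounds $\epsilon$ below by a positive constant, which gives $c_0$. Two inputs with the same received signal have the same output law. One of them therefore has an MSE of at least $c_0^2/4$.

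*Part 2.* Let $U$ be a commuting subspace of dimension $\alpha$. By the inverse function theorem, inputs near the identity have smooth factorizations

$$S_1=e^ue^a,\qquad S_2=e^be^v,\qquad a,b\in U,\quad u,v\in U^\perp.$$

Their product is $e^ue^{a+b}e^v$. The nodes send $(u,0,a)$ and $(0,v,b)$, scaled by $c\sqrt P$, over $2d-\alpha$ streams. The CP rescales the output, projects it onto a fixed ball containing all noiseless values, and evaluates the product. This decoder is Lipschitz, so the MSE is $O(1/P)$. ∎

### E. Proof of Theorem 3

Fixing the randomness of the code at a suitable value does not increase its average MSE. We may thus assume that the code is deterministic and has an average MSE of at most $\delta^2$. After a fixed conjugation, we may also assume that $G\subset\mathrm O(n)$. Define $Q_1$, $Q_2$, $Z$ and $\ell$ as in Lemma 1. Integrals over $G^T$ use the Haar probability measure.

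Let $p(\zeta)=\Pr[Z=\zeta]$. The density of $XY$ on the event $Z=\zeta$ is

$$u_\zeta=\sum_{a+b=\zeta}\mathbf 1_{\{Q_1=a\}}*\mathbf 1_{\{Q_2=b\}},\qquad\int u_\zeta=p(\zeta).$$

For an irreducible unitary representation $\pi$ of $G^T$ with dimension $d_\pi$, write $\hat u(\pi)=\int u(g)\pi(g)\,dg$.

*Step 1: A mixing bound.* For $\theta\in[0,1]^{MT}$, let $f_{k,\theta}$ be the unit-modulus function obtained by composing $Q_k$ with the character of $\mathbb Z^{MT}$ of frequency $\theta$. Parseval's identity on $\mathbb Z^{MT}$ gives

$$\sum_\zeta\|\hat u_\zeta(\pi)\|^2=\int\|\hat f_{1,\theta}(\pi)\hat f_{2,\theta}(\pi)\|^2\,d\theta .$$

Parseval's identity on $G^T$ gives $\sum_\pi d_\pi\|\hat f_{k,\theta}(\pi)\|^2=1$. The Frobenius norm is submultiplicative, so

$$\sum_\zeta\sum_\pi d_\pi^2\,\|\hat u_\zeta(\pi)\|^2\le1 . \tag{17}$$

*Step 2: A localized kernel.* Let $R=\lceil1/\delta\rceil$. For $g\in G$, define $\phi\in[0,\pi/2]$ by $\sin\phi=\|g-I\|/(2\sqrt n)$, and put

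$$k_0(g)=\Big(\frac{\sin R\phi}{R\sin\phi}\Big)^{2d},\qquad k_0(I)=1 .$$

This is a nonnegative polynomial in $\operatorname{tr}g$ of degree at most $dR$. It is at least $c$ when $\|g-I\|\le\delta$. It is also at most $\min\{1,(C\delta/\|g-I\|)^{2d}\}$, so $\int k_0\le C\delta^d$.

Every irreducible representation in the expansion of $k_0$ has a highest weight that is a sum of at most $dR$ weights of the defining representation. There are at most $C\delta^{-\rho}$ such representations. Hence, the product kernel $k=k_0^{\otimes T}$ has an expansion $k=\sum_{\pi\in\Pi}d_\pi c_\pi\operatorname{tr}\pi$, where

$$|\Pi|\le(C\delta^{-\rho})^T,\qquad|c_\pi|\le\int k\le v:=(C\delta^d)^T . \tag{18}$$

*Step 3: Accurate decoding forces concentration.* By Lemma 1 and Markov's inequality, a set of values $\zeta$ with total probability at least $1/2$ satisfies $H(\ell\mid Z=\zeta)\le CT$. Call these values good. Given a good value, two independent labels agree with probability at least $e^{-CT}$. Therefore, for some $\eta=e^{-CT}$ and every good $\zeta$,

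$$\eta\,p(\zeta)^2\le\iint u_\zeta(g)u_\zeta(g')\,k(gg'^{-1})\,dg\,dg'\le v\sum_{\pi\in\Pi}d_\pi\|\hat u_\zeta(\pi)\|^2 .$$

Define $\Delta$ by $v|\Pi|\Delta^2=\eta/2$. Since $\|\hat u_\zeta(\pi)\|^2\le d_\pi p(\zeta)^2$, the representations with $d_\pi\le\Delta$ contribute at most $\eta\,p(\zeta)^2/2$. Thus,

$$\frac\eta2\,p(\zeta)^2\le\frac v\Delta\sum_\pi d_\pi^2\,\|\hat u_\zeta(\pi)\|^2 .$$

The sum of $p(\zeta)^2$ over the good values is at least $1/(4N_Z)$. Summing and using (17) and (18), we obtain

$$N_Z\ge\frac{\eta\Delta}{8v}=\frac{\eta^{3/2}}{8\sqrt2\,v^{3/2}|\Pi|^{1/2}}\ge\big(c\,\delta^{-(3d-\rho)/2}\big)^T .$$

Since $N_Z=(C(1+P))^{MT/2}$, this proves (7). ∎
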